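\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{problem}[definition]{Problem}
\newtheorem{remark}[definition]{Remark}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\numberwithin{equation}{section}
\newcommand{\dproof}{\noindent Proof.\quad}
\newcommand{\fproof}{\hfill$\square$\bigskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Optimal Lipschitz conditions for reflected advanced mean-field BSDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agram, Bachouch, \O ksendal and Proske study reflected advanced mean-field backward stochastic differential equations (AMBSDEs) whose driver is Lipschitz for the $L^2$ norm of the forecast $r\mapsto\E[Y(t+r)|\F_t]$. For a Brownian filtration, a nondecreasing barrier and square integrable data, we ask how far this norm can be strengthened without losing\\
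(i) existence of a solution, or\\
(ii) uniqueness of the solution.

The answers are as follows:
\begin{itemize}
\item The total variation norm is allowed. For the Sobolev norms $W^{\alpha,p}$, $0<\alpha\le1\le p<\infty$, each of (i) and (ii) holds for all Lipschitz drivers if and only if $\alpha p\le1$.
\item For translation invariant norms dominated by the $H^1$ norm, an integral test is necessary and sufficient for (ii) to hold for all Lipschitz drivers.
\item There is a bounded random driver, Lipschitz for every H\"older norm of the forecast and for a Wasserstein distance on the laws, for which the equation without barrier has exactly one solution and the equation with barrier $0$ has none.
\end{itemize}
\end{abstract}

\section{Introduction}

Fix $T,\delta>0$ and a real Brownian motion $B$ on $(\Omega,\F,\PP)$, with augmented natural filtration $\mathbb F=(\F_t)$. All solutions in this paper are $\mathbb F$-adapted. Agram \textit{et al} \cite{ABOP} connect singular control with optimal stopping through the reflected AMBSDE
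\begin{equation}\label{main}
\left\{\begin{array}{l}
Y(t)=R+\int_t^TF\big(s,Y(s),Z(s),\E[Y^s|\F_s],\E[Z^s|\F_s],\mathcal L(Y^s,Z^s)\big)ds\\[2pt]
\qquad\qquad+K(T)-K(t)-\int_t^TZ(s)dB(s);\quad 0\le t\le T,\\[2pt]
Y\ge S\text{ on }[0,T],\qquad\int_0^T(Y(t^-)-S(t^-))dK(t)=0,\\[2pt]
Y(t)=R,\quad Z(t)=0;\quad t>T.
\end{array}\right.
\end{equation}
Here $Y^t=\{Y(t+r)\}_{r\in[0,\delta]}$, similarly for $Z^t$, and $\mathcal L(Y^t,Z^t)=\{\mathcal L(Y(t+r),Z(t+r))\}_{r\in[0,\delta]}$ is the segment of laws. The barrier $S$ is nondecreasing. We call $\E[Y^t|\F_t]$ the \emph{forecast}.

In \cite[Theorem 3.1]{ABOP}, $F$ is Lipschitz for the $L^2(0,\delta)$ norm of the forecast. But conditioning removes the martingale part of $Y$, and the monotonicity of $S$ makes $K$ absolutely continuous. The forecast therefore lies in $H^1(0,\delta)$, and much stronger norms make sense. A stronger norm admits more drivers.

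\begin{problem}
For which norms on the forecast does a Lipschitz condition guarantee that \eqref{main} has exactly one solution?
\end{problem}

Without a barrier, the full $H^1$ norm is allowed. With a barrier it is not, and we locate the limit. Our standing assumptions are (A1)--(A3) in Section 3: square integrable data, a Lipschitz driver and a nondecreasing barrier.

\begin{itemize}
\item \emph{Topic 1: The exact condition for uniqueness.}

Measure a forecast $g$ by $\sup|g|+N(g')$, where $N$ is a continuous seminorm on $L^2(0,\delta)$. Put
\begin{equation}\label{phi}
\phi(x)=x+\sup\{N(u):\|u\|_{L^2(0,\delta)}\le1,\ \|u\|_{L^1(0,\delta)}\le x\};\quad x\ge0.
\end{equation}
We show that \eqref{main} has a unique solution whenever
\begin{equation}\label{O}
\int_0^1\frac{dx}{\phi(x)}=\infty.
\end{equation}
This covers the total variation norm, a gain of one derivative over \cite{ABOP}. If $N$ is translation invariant and \eqref{O} fails, then uniqueness fails for a deterministic driver with arbitrarily small Lipschitz constant.

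\item \emph{Topic 2: Loss of existence.}

For every Dini modulus of continuity we construct a bounded random mean-field driver, Lipschitz for the corresponding norm, such that \eqref{main} with $R=S=0$ has no solution. It follows that existence and uniqueness have the same threshold $\alpha p=1$ in the Sobolev scale $W^{\alpha,p}$, $0<\alpha\le1\le p<\infty$.

\item \emph{Topic 3: Singular control and optimal stopping.}

Drivers that involve the derivative of the forecast occur in adjoint equations of states with Volterra memory. In a linear model, the reflected adjoint equation has one solution if the kernel is bounded. It can have uncountably many, with conflicting optimal stopping rules, if the kernel is only in $L^q$ for every $q<\infty$.
\end{itemize}

\noindent The paper is arranged as follows.

\medskip\noindent In Section 2, we introduce the norms and check \eqref{O} in examples.

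\medskip\noindent In Section 3, we prove existence and uniqueness under \eqref{O}.

\medskip\noindent In Section 4, we prove the converse for uniqueness.

\medskip\noindent In Section 5, we construct the equation without solution.

\medskip\noindent Section 6 contains the application in Topic 3.

\section{Norms on forecasts}

We write $|\cdot|_p$ for the norm of $\mathbb L^p=L^p(0,\delta)$, and $\mathbb H^1$ for the space of absolutely continuous functions $g$ on $[0,\delta]$ with $g'\in\mathbb L^2$.

\begin{definition}\
\begin{itemize}
\item A \emph{gauge} is a seminorm $N$ on $\mathbb L^2$ with $N(u)\le C_0|u|_2$ for some constant $C_0$. It is \emph{translation invariant} if $N(u(\cdot+a))=N(u)$ whenever $u$, extended by zero, and $u(\cdot+a)$ both vanish outside $[0,\delta]$.
\item A \emph{modulus} is a nondecreasing function $\rho:(0,\infty)\to(0,\infty)$ such that $\rho(a)/\sqrt a$ is nonincreasing. It is a \emph{Dini modulus} if $\int_0^1\rho(a)a^{-1}da<\infty$. We put
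\[
[g]_\rho=\sup_{r\ne r'}\frac{|g(r)-g(r')|}{\rho(|r-r'|)}.
\]
\end{itemize}
\end{definition}

For a gauge $N$, the function $\phi$ in \eqref{phi} is nondecreasing and $\phi(0)=0$. By homogeneity, $\phi(x)/x$ is nonincreasing and
\begin{equation}\label{interp}
N(u)\le\phi(x)\big(|u|_2+|u|_1/x\big);\quad x>0.
\end{equation}
In particular $\phi$ is continuous on $(0,\infty)$. Under \eqref{O} it is also continuous at $0$.

\begin{example}[Gauges]\label{ex}\rm
Let $|g'|_2\le1$ and $|g'|_1\le x$, so that $|g(r+a)-g(r)|\le x\wedge\sqrt a$.
\begin{enumerate}
\item For the total variation $N(g')=|g'|_1$ we have $\phi(x)\le2x$, and \eqref{O} holds.
\item Let $0<\alpha<1\le p$ and $\alpha p\le1$, and let $N(g')$ be the $W^{\alpha,p}$ seminorm of $g$. Since $\int_0^{\delta-a}|g(r+a)-g(r)|dr\le ax$,
\begin{align*}
N(g')^p&=\int_0^\delta\!\!\int_0^\delta\frac{|g(r)-g(r')|^p}{|r-r'|^{1+\alpha p}}\,dr\,dr'\\
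&\le2x\int_0^\delta(x\wedge\sqrt a)^{p-1}a^{-\alpha p}da\le Cx^p\log(e+1/x).
\end{align*}
Thus $N$ is a gauge (take $x=\sqrt\delta$), and \eqref{O} holds.
\item For a modulus $\rho$ we get $N(g'):=[g]_\rho\le x/\rho(x^2)$. So $N$ is a gauge, and \eqref{O} holds if $\rho$ is not Dini.
\item The modulus $\rho_*(a)=(4+\log^+(1/a))^{-2}$ is Dini. Up to a constant, $[\cdot]_{\rho_*}$ is dominated by every H\"older norm. By the Sobolev embedding theorem, it is dominated by the $W^{\alpha,p}$ norm whenever $\alpha p>1$.
\end{enumerate}
\end{example}

\subsection{Spaces}
\begin{itemize}
\item $\|\cdot\|$ is the norm of $L^2(\PP)$.
\item $\mathcal S^2$ consists of the adapted c\`adl\`ag processes $Y$ with $\E[\sup_{t\le T}Y(t)^2]<\infty$.
\item $L^2$ consists of the predictable processes $f$ with $\|f\|_{L^2}^2=\E\int_0^Tf(t)^2dt<\infty$. They are extended by zero after $T$.
\item $\mathcal P_\delta$ consists of the Borel families $\mu=\{\mu(r)\}_{r\in[0,\delta]}$ of probability measures on $\mathbb R^2$ whose second moment is integrable in $r$. With $W_2$ the Wasserstein distance, we put
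\[
\mathcal W(\mu,\nu)^2=\int_0^\delta W_2(\mu(r),\nu(r))^2dr.
\]
The constant family of Dirac masses at the origin is denoted by $\mu_0$.
\end{itemize}

In \cite{ABOP}, laws are compared in a weighted Fourier norm. That norm enters the proof of Theorem 3.1 there only through a bound by a multiple of $\mathcal W$, which the proof of \cite[Lemma 2.5]{ABOP} gives for a Gaussian weight. We use $\mathcal W$ directly.

\section{Existence and uniqueness of solutions}

Advanced BSDEs go back to Peng \& Yang \cite{PY}, and reflected versions are treated in \cite{ABOP,ALMS}. Qian \& Xu \cite{QX} let the driver depend on $K(t)$ under a smallness condition, and Wu \cite{W} considers an advanced form of their equation. The Lipschitz conditions in these papers involve values of the solution, pointwise or integrated. Here the driver may involve the derivative of the forecast.

Fix a gauge $N$. We assume the following.
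\begin{itemize}
\item[(A1)] $F:[0,T]\times\Omega\times\mathbb R^2\times\mathbb H^1\times\mathbb L^2\times\mathcal P_\delta\to\mathbb R$ is measurable for the product of the predictable and Borel $\sigma$-algebras, and $F(\cdot,0,0,0,0,\mu_0)\in L^2$.
\item[(A2)] For some constant $L$,
\begin{align*}
&|F(t,y_1,z_1,\bar y_1,\bar z_1,\mu_1)-F(t,y_2,z_2,\bar y_2,\bar z_2,\mu_2)|\le L\big\{|y_1-y_2|+|z_1-z_2|\\
&\qquad+|\bar y_1-\bar y_2|_\infty+N(\bar y_1'-\bar y_2')+|\bar z_1-\bar z_2|_2+\mathcal W(\mu_1,\mu_2)\big\}.
\end{align*}
\item[(A3)] $S\in\mathcal S^2$ is nondecreasing, $R\in L^2(\Omega,\F_T)$ and $R\ge S(T)$.
\end{itemize}

We recall a result of El Karoui \textit{et al} \cite{EKPPQ}, extended to c\`adl\`ag barriers in \cite{H,LX}. Replace the driver in \eqref{main} by a given process $f\in L^2$. Then there is a unique solution $(Y^f,Z^f,K^f)\in\mathcal S^2\times L^2\times\mathcal S^2$ with $K^f$ predictable, nondecreasing and null at $0$. Moreover,
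\begin{equation}\label{snell}
Y^f(t)=\operatorname*{ess\,sup}_{\tau}\E\Big[\int_t^\tau f(s)ds+G(\tau)\Big|\F_t\Big],\qquad G(s)=S(s)\one_{s<T}+R\one_{s=T},
\end{equation}
where $\tau$ runs over the stopping times with values in $[t,T]$.

The first lemma is a version of the density bound for $K$ in \cite{EKPPQ}.

\begin{lemma}\label{dens}
Under (A3), $dK^f=k\,dt$ with $0\le k\le f^-$. In particular $|f+k|\le|f|$.
\end{lemma}

\dproof Let $t\le s$ and $\tau\ge t$. Since $G$ is nondecreasing,
\[
\int_t^\tau f+G(\tau)\le\int_t^sf^++\int_s^{\tau\vee s}f+G(\tau\vee s).
\]
By \eqref{snell}, $Y^f+\int_0^\cdot f^+$ is a submartingale. Its predictable finite variation part $\int_0^\cdot f^--K^f$ is therefore nondecreasing. \fproof

Let $u_t=\E[(f+k)^t|\F_t]\in\mathbb L^2$; we always take predictable versions of such conditional expectations. The forecast of $Y^f$ is $r\mapsto Y^f(t)-\int_0^ru_t(a)da$, which belongs to $\mathbb H^1$. Hence we can define $\Gamma f$ as the process obtained by inserting $(Y^f,Z^f)$ into the driver of \eqref{main}. A \emph{solution} of \eqref{main} is a triple $(Y^f,Z^f,K^f)$ with $f\in L^2$ and $f=\Gamma f$. The \emph{equation without barrier} is defined in the same way, with $K=0$ and no constraint on $Y$.

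The next lemma is an $L^1$ contraction estimate in the spirit of Brezis \& Strauss \cite{BS}. For the deterministic Skorokhod map, Lipschitz continuity in variation norms is proved by Falkowski \& S\l omi\'nski \cite{FS}. Given $f^1,f^2\in L^2$, we mark differences with a tilde and put
\[
m(t)=\int_t^T\|\tilde f(s)\|ds\ \text{ for }t\le T,\qquad m(t)=0\ \text{ for }t>T.
\]

\begin{lemma}\label{L1}
Under (A3), with or without the barrier,
\begin{align}
|\tilde Y(t)|+\E\Big[\int_t^T|\tilde k|ds\Big|\F_t\Big]&\le\E\Big[\int_t^T|\tilde f|ds\Big|\F_t\Big],\label{kest}\\
\E\int_t^T\tilde Z^2ds&\le2\int_t^Tm(s)\|\tilde f(s)\|ds=m(t)^2.\label{zest}
\end{align}
\end{lemma}

\dproof We have $d\tilde Y=-(\tilde f+\tilde k)dt+\tilde ZdB$ and $\tilde Y(T)=0$. Tanaka's formula, applied to $\tilde Y$ and to $-\tilde Y$, shows that $|\tilde Y|-\int\operatorname{sgn}(\tilde Y)d\tilde Y$ is nondecreasing under either convention $\operatorname{sgn}(0)=-1$ or $\operatorname{sgn}(0)=1$. Integrate $\one_{\{\tilde k\ge0\}}$ against the first of these processes and $\one_{\{\tilde k<0\}}$ against the second, and add. We find that $|\tilde Y|-\int\gamma\,d\tilde Y$ is nondecreasing, where $|\gamma|=1$, $\gamma=\operatorname{sgn}\tilde Y$ on $\{\tilde Y\ne0\}$, and $\gamma\tilde k=-|\tilde k|$ on $\{\tilde Y=0\}$.

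On $\{\tilde Y>0\}$ we have $Y^1>S$, hence $k^1=0$ and $\tilde k\le0$ a.e. By symmetry, $\gamma\tilde k=-|\tilde k|$ holds a.e. Thus
\[
-|\tilde Y(t)|\ge\int_t^T(|\tilde k|-|\tilde f|)ds+\int_t^T\gamma\tilde Z\,dB,
\]
which gives \eqref{kest}. In particular $\|\tilde Y(t)\|\le m(t)$. Since $\tilde Y\tilde k\le0$, It\^o's formula for $\tilde Y^2$ gives \eqref{zest}. \fproof

\begin{theorem}[Existence and uniqueness]\label{pos}
Assume (A1)--(A3).
\begin{description}
\item[(i)] The equation without barrier has a unique solution.
\item[(ii)] If $N$ satisfies \eqref{O}, then the reflected equation \eqref{main} has a unique solution.
\end{description}
\end{theorem}

\dproof By \eqref{kest} and Jensen's inequality, $\||\tilde u_t|_1\|\le2m(t)$. Also $|\E[\tilde Y^t|\F_t]|_\infty\le|\tilde Y(t)|+|\tilde u_t|_1$. By \eqref{zest}, $\||\E[\tilde Z^t|\F_t]|_2\|\le m(t)$, and the two law segments are at distance at most $\sqrt{1+\delta}\,m(t)$. So (A2) gives, for a.e.\ $t$,
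\begin{equation}\label{basic}
\|\Gamma f^1(t)-\Gamma f^2(t)\|\le C\big\{m(t)+\|\tilde Z(t)\|+\|N(\tilde u_t)\|\big\}.
\end{equation}
Note also that $\Gamma0\in L^2$ by (A1) and (A2).

\emph{Step 1: An estimate in $L^2$.} Suppose that there is no barrier, or that $f^2=0$. In both cases $|\tilde f+\tilde k|\le|\tilde f|$. With $q(t)=\E\int_t^T\tilde f^2ds$ we get $\|N(\tilde u_t)\|^2\le C_0^2q(t)$ and $m(t)^2\le Tq(t)$. By \eqref{zest}, for every $\eta>0$,
\[
\E\int_t^T\tilde Z^2ds\le\eta q(t)+\frac T\eta\int_t^Tq(s)ds.
\]
Squaring \eqref{basic}, integrating and taking $\eta$ small, we obtain
\[
\E\int_t^T|\Gamma f^1-\Gamma f^2|^2ds\le\tfrac14q(t)+C_1\int_t^Tq(s)ds.
\]
In the equivalent norm $\|f\|_*^2=\sup_te^{-4C_1(T-t)}\E\int_t^Tf^2ds$, this gives $\|\Gamma f^1-\Gamma f^2\|_*^2\le\frac12\|\tilde f\|_*^2$. Part (i) follows. With the barrier we have $\|\Gamma f\|_*\le\|\Gamma0\|_*+2^{-1/2}\|f\|_*$, so the iterates $f_n=\Gamma^n0$ are bounded in $L^2$.

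\emph{Step 2: An estimate in $L^1(0,T;L^2(\PP))$.} Let $\|f^1\|_{L^2},\|f^2\|_{L^2}\le M$. Lemma \ref{dens} gives $\||\tilde u_t|_2\|\le2M$. Taking $x=m(t)$ in \eqref{interp}, we get
\[
\|N(\tilde u_t)\|\le(2M+2)\phi(m(t)).
\]
This also holds if $m(t)=0$, since then $\tilde u_t=0$. For $h>0$, the Cauchy--Schwarz inequality on intervals of length $h$ and \eqref{zest} give
\[
\int_t^T\|\tilde Z(s)\|ds\le\sqrt h\sum_{i\ge0}m(t+ih)\le\sqrt h\,m(t)+\frac1{\sqrt h}\int_t^Tm(s)ds.
\]
Integrate \eqref{basic}, take $h$ small and use $x\le\phi(x)$. The result is
\begin{equation}\label{osg}
\int_t^T\|\Gamma f^1(s)-\Gamma f^2(s)\|ds\le\tfrac12m(t)+C_M\int_t^T\phi(m(s))ds.
\end{equation}

\emph{Step 3: Conclusion.} By Osgood's lemma and \eqref{O}, a bounded function $m\ge0$ with $m(t)\le2C_M\int_t^T\phi(m(s))ds$ for all $t$ is zero. Applied to two fixed points of $\Gamma$, this proves uniqueness.

For existence, put $m_j(t)=\sup_{n,n'\ge j}\int_t^T\|f_n-f_{n'}\|ds$. By Step 1 and \eqref{osg},
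\[
m_{j+1}(t)\le\tfrac12m_j(t)+C_M\int_t^T\phi(m_j(s))ds.
\]
Since $\phi$ is continuous, Osgood's lemma shows that the decreasing limit of the $m_j$ is zero. Thus $f_n$ converges in $L^1(0,T;L^2(\PP))$ to a predictable $f$, and $\|f\|_{L^2}\le M$ by Fatou's lemma. By \eqref{osg}, $\Gamma f_n\to\Gamma f$ in the same space. Hence $f=\Gamma f$. \fproof

\section{A necessary condition for uniqueness}

Ferrante \& Rovira \cite{FR} observed that the Skorokhod map is not Lipschitz in H\"older norms. Gassiat \cite{G} found a planar reflected equation, driven by a rough signal, that has many solutions. He also gave an Osgood criterion on the modulus of that signal. We borrow his device of alternating infinitely many intervals of growth with intervals on which a drift returns the solution to the boundary. Our equation is scalar and has no rough signal; the growth comes from the norm of the forecast.

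\begin{theorem}[Necessity of the integral test]\label{nec}
Let $N$ be a translation invariant gauge for which \eqref{O} fails, and let $L>0$. There is a deterministic $c\in L^2(0,T)$ such that \eqref{main} with
\[
R=S=0,\qquad F(t,\bar y)=c(t)+LN(\bar y')
\]
has two distinct deterministic solutions.
\end{theorem}

\dproof Put $\ell_j=\min\{j^2,2^{j-2}\phi(2^{-j})\}$. The monotonicity properties of $\phi$ and the failure of \eqref{O} give
\[
\sum_j1/\ell_j<\infty,\qquad\ell_j\le\ell_{j+1}\le2\ell_j\quad(j\ge3).
\]

\emph{Step 1.} For large $j$ we find $w_j\ge0$, supported in an interval of length $\delta/j^2$, with
\begin{equation}\label{wj}
N(w_j)=\ell_j,\qquad|w_j|_1\le1,\qquad|w_j|_2\le j^22^{j+1}.
\end{equation}
Let $x=2^{-j}$. For large $j$ we have $\phi(x)>2x$, so there is $u$ with $|u|_2\le1$, $|u|_1\le x$ and $N(u)\ge\phi(x)/2\ge2x\ell_j$. Restrict $u^+$ and $u^-$ to $j^2$ equal subintervals of $[0,\delta]$. This gives $n=2j^2$ nonnegative functions $v$ with
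\[
\sum_vN(v)\ge2x\ell_j\ge\ell_j\sum_v(|v|_1+x/n).
\]
One of them satisfies $N(v)\ge\ell_j(|v|_1+x/n)$. Then $w_j=\ell_jv/N(v)$ satisfies \eqref{wj}.

\emph{Step 2.} Take consecutive intervals $I_{j_0},I'_{j_0},I_{j_0+1},I'_{j_0+1},\dots$ that accumulate at $T$ from the left, with $|I_j|=\delta/j^2$ and $|I_j'|=h_j:=16/(L\ell_j)$. For large $j_0$ their total length is less than $T\wedge\delta$. Translate $w_j$ into $I_j$ and define
\[
y(t)=\int_0^t\sum_{j\ge j_0}8^{-j}\Big(w_j(s)-\frac{|w_j|_1}{h_j}\one_{I_j'}(s)\Big)ds;\quad t\ge0.
\]
Then $y\ge0$, $y\not\equiv0$ and $y=0$ on $[T,\infty)$. By \eqref{wj}, $y'\in L^2(0,T)$. For $t\in I_j'$, translation invariance and the triangle inequality give
\[
N((y^t)')\ge8^{-j-1}\ell_{j+1}-\sum_{i\ge j+2}8^{-i}\ell_i-C_0\sum_{i\ge j}8^{-i}h_i^{-1/2}.
\]
The second term is at most one third of the first, and the third is $O(8^{-j}\sqrt{\ell_j})$. Since $\ell_j\to\infty$, for large $j_0$ we obtain
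\[
LN((y^t)')\ge\tfrac L2\,8^{-j-1}\ell_j=8^{-j}/h_j\ge-y'(t).
\]
Outside the intervals $I_j'$ we have $y'\ge0$. Therefore
\[
c(t):=-y'(t)-LN((y^t)')\le0\quad\text{a.e.},
\]
and $c\in L^2(0,T)$. Both $(y,0,0)$ and $(0,0,-\int_0^\cdot c)$ are solutions. \fproof

\section{A reflected AMBSDE without solution}

BSDEs without solution are known in other settings; see Buckdahn \& Engelbert \cite{BE} and, for time-delayed drivers, Delong \& Imkeller \cite{DI}. In the example below the barrier alone causes the failure, since Theorem \ref{pos}(i) applies to the same driver. The obstruction is a loss of compactness, as in the counterexamples to Peano's theorem of Dieudonn\'e \cite{D} and Godunov \cite{Go}. It is also related to games without pure equilibria \cite{KRS}.

\subsection{Statement of the result}

\begin{theorem}[Nonexistence]\label{non}
Let $\rho$ be a Dini modulus. There is a bounded driver $F(t,\omega,\bar y,\mu)$ satisfying (A1) and
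\begin{equation}\label{lip}
|F(t,\bar y_1,\mu_1)-F(t,\bar y_2,\mu_2)|\le4[\bar y_1-\bar y_2]_\rho+32\,\mathcal W(\mu_1,\mu_2),
\end{equation}
such that \eqref{main} with $R=S=0$ has no solution.
\end{theorem}

We first show that the barrier allows a $[0,1]$-valued random variable to be passed backward through infinitely many time intervals. The mean-field term is then used to demand that this variable be a fair coin independent of $B$, which is impossible in the filtration of $B$.

\subsection{Transmission of a random variable}

Put $h_j=j^{-2}+\rho(2^{-j})$. This sequence is summable because $\rho$ is Dini. For $j\ge j_0$ choose times $t_j\uparrow T$ such that $[t_j,t_{j+1})$ consists of four consecutive intervals: first $I_j^0=[t_j,s_j)$, of length $2^{-j}$, and then $I_j^1,I_j^2,I_j^3$, each of length $h_j$. Take $j_0$ so large that $t_*:=t_{j_0}>\max(0,T-\delta)$. For $t\in I_j^3$ define
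\begin{equation}\label{Dj}
D_j(t,\bar y)=\bar y(s_{j+1}-t)-\bar y(t_{j+1}-t),\quad\text{so that}\quad|D_j(t,\bar y)|\le h_j[\bar y]_\rho.
\end{equation}

\begin{lemma}\label{cell}
Let $R=S=0$. Let $\eps_j>0$ be constants, let $\Lambda_j\ge0$ be $\F_{t_j}$-measurable, and let $V$ be predictable with values in $[0,1]$. Suppose that
\begin{equation}\label{form}
f=\sum_{j\ge j_0}\eps_j\Big(-2^j\one_{I_j^0}-\frac{\Lambda_j}{h_j}\one_{I_j^1}+\frac{\Lambda_j+V}{h_j}\one_{I_j^3}\Big)
\end{equation}
is bounded, and put $V_j=h_j^{-1}\int_{I_j^3}V(t)dt$. Then
\[
Y^f(t_j)=0,\qquad Y^f(s_j)=\eps_j\E[V_j|\F_{s_j}],\qquad Y^f(r)=\eps_j(\Lambda_j+\E[V_j|\F_r])\ \text{ for }r\in I_j^2.
\]
\end{lemma}

\dproof For every $\omega$ we have $\int_{t_j}^\tau f\le0$ for $\tau\in[t_j,t_{j+1}]$. Since this holds for every $j$, it extends to all $\tau\in[t_j,T]$. By \eqref{snell}, $Y^f(t_j)=0$.

We also have $\int_\tau^{t_{j+1}}f\ge0$ for $\tau\in[s_j,t_{j+1}]$. Hence, for $r\in[s_j,t_{j+1}]$, the function $\tau\mapsto\int_r^\tau f$ attains its maximum on $[r,T]$ at $t_{j+1}$. Thus $Y^f(r)=\E[\int_r^{t_{j+1}}f\,|\F_r]$, which gives the other two formulas. \fproof

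\begin{example}[An affine equation with uncountably many solutions]\label{aff}\rm
Let $R=S=0$ and
\begin{equation}\label{affF}
F(t,\bar y)=\sum_{j\ge j_0}\Big(-2^{-j}\one_{I_j^0}(t)+\frac4{h_j}D_j(t,\bar y)\one_{I_j^3}(t)\Big).
\end{equation}
This driver is deterministic, is bounded at $\bar y=0$, and satisfies \eqref{lip}. Let $U$ be \emph{any} $\F_T$-measurable random variable with values in $[0,1]$. Apply Lemma \ref{cell} with $\eps_j=4^{-j}$, $\Lambda_j=0$ and $V(t)=\E[U|\F_t]$. For $Y=Y^f$ we get $Y(s_j)=4^{-j}\E[U|\F_{s_j}]$, and so $D_j(t,\E[Y^t|\F_t])=4^{-j-1}V(t)$. Hence $\Gamma f=f$. Every $U$ therefore yields a solution, from which it is recovered as $U=\lim_j4^jY(s_j)$.
\end{example}

\subsection{Proof of Theorem \ref{non}}

Write $\chi(x)=\min(x^+,1)$.

\medskip\emph{Step 1: Tests of independence.} Let $\zeta$ be $\F_{t_*}$-measurable and uniform on $(0,1)$. Choose increasing finite $\sigma$-algebras $\A_n$, $n\ge1$, with the following properties: they generate $\F_T$ up to null sets, each is contained in some $\F_t$ with $t<T$, and $\lfloor4^n\zeta\rfloor$ is $\A_n$-measurable. For this it suffices to adjoin, one at a time, the events $\{B(t)\le b\}$ with $t<T$ and $t,b$ rational. Write $\A_n=\sigma(H_n)$, where $H_n$ takes values in $\{0,\dots,M_n-1\}$.

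By Lyapunov's theorem, the nonatomic vector measure $A\mapsto(\PP(A\cap\{H_n=i\}))_{i<M_n}$ on $\F_{t_*}$ has convex range. So there is an $\F_{t_*}$-measurable $\beta_n$ with values in $\{0,1\}$ and $\E[\beta_n|\A_n]=1/2$.

For an $\F_T$-measurable $U$ with values in $[0,1]$, put
\[
d_n(U)=\E[1-4\operatorname{Var}(U|\A_n)]=1-4\|U-\E[U|\A_n]\|^2.
\]
The integrand lies in $[0,1]$, and it vanishes for $U=\beta_n$. We have
\begin{equation}\label{dn}
d_n\le d_{n+1},\qquad|d_n(U)-d_n(U')|\le4\|U-U'\|,\qquad\lim_nd_n(U)=1,
\end{equation}
the last by martingale convergence.

The number $d_n(U)$ can be read from a law. For a probability measure $\nu$ on $\mathbb R^2$ with finite second moment, consider the quantile function of its first marginal. Let $\sigma_n(\nu)$ be the distance in $L^2(0,1)$ from this function to the space of functions that are constant on each interval $(\PP(H_n<i),\PP(H_n\le i)]$. On the line, $W_2$ is the $L^2$ distance of quantile functions, so $\sigma_n$ is $1$-Lipschitz for $W_2$.

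Suppose that the first marginal of $\nu$ is the law of $\eps(H_n+U)$, with $\eps>0$. Given $H_n=i$, this variable lies in $[\eps i,\eps(i+1)]$. Its quantile function is therefore the concatenation of the rescaled conditional quantile functions. Hence
\begin{equation}\label{read}
\sigma_n(\nu)=\eps\|U-\E[U|\A_n]\|.
\end{equation}

\emph{Step 2: The driver.} Choose inductively $j_n\ge j_{n-1}+2$, $n\ge1$, so large that
\[
\A_n\subset\F_{t_{j_n}},\qquad M_n\prod_{i=1}^n16^ij_i^3\le2^{j_n}.
\]
Call an index $j\ge j_0$ \emph{ordinary} if it is not one of $j_1,j_2,\dots$. Put
\[
\eps_j=4^{-j}\prod_{n\ge1:\,j_n<j}16^nj_n^3,\qquad
\Lambda_j=\begin{cases}H_n&\text{if }j=j_n+1,\ n\ge1,\\0&\text{otherwise.}\end{cases}
\]
Then $\eps_j(\Lambda_j+1)\le2^{-j}$ and $\eps_j/\eps_{j+1}\le4$ for all $j$. For $j=j_n$, $t\in I_j^3$ and $\mu\in\mathcal P_\delta$ define
\begin{align*}
\hat d_n(t,\mu)&=\frac1{h_{j+1}}\int_{I_{j+1}^2}\Big(1-4\eps_{j+1}^{-2}\sigma_n(\mu(r-t))^2\Big)^+dr,\\
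\theta_n(t,\mu)&=\chi\big(4^n\hat d_n(t,\mu)-1\big),\\
\kappa_n(t,\mu)&=\chi\big(4^n\theta_n(t,\mu)-\lfloor4^n\zeta\rfloor\big).
\end{align*}
Let $F(t,\bar y,\mu)$ be the right-hand side of \eqref{form}, with $V$ given on $I_j^3$ by
\[
V=\begin{cases}
\chi(D_j(t,\bar y)/\eps_{j+1})&\text{if $j$ is ordinary},\\
(1-\kappa_n(t,\mu))\,\chi(D_j(t,\bar y)/\eps_{j+1})+\kappa_n(t,\mu)\beta_n&\text{if }j=j_n.
\end{cases}
\]
Since $0\le V\le1$, we have $|F|\le\max(1,\sup_jj^22^{-j})\le2$, and (A1) holds. By \eqref{Dj}, the Lipschitz constant of $F$ for $[\cdot]_\rho$ is at most $4$.

The function $x\mapsto(1-4x^2)^+$ is $4$-Lipschitz, so $\hat d_n$ has Lipschitz constant at most $4/(\eps_{j+1}\sqrt{h_{j+1}})$ for $\mathcal W$. On $I_j^3$, $j=j_n$, the Lipschitz constant of $F$ for $\mathcal W$ is therefore at most
\[
\frac{\eps_j}{h_j}\cdot16^n\cdot\frac4{\eps_{j+1}\sqrt{h_{j+1}}}\le\frac4{16^nj^3}\cdot16^n\cdot4j^2(j+1)\le32.
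\]
This proves \eqref{lip}.

\medskip\emph{Step 3: A recursion.} Suppose that a solution exists. Its driver process has the form \eqref{form}, so Lemma \ref{cell} applies. Put $U_j=Y(s_j)/\eps_j\in[0,1]$. Since $Y(t_{j+1})=0$,
\[
D_j(t,\E[Y^t|\F_t])/\eps_{j+1}=\E[U_{j+1}|\F_t];\quad t\in I_j^3.
\]
For ordinary $j$ the lemma gives $U_j=\E[U_{j+1}|\F_{s_j}]$. Write $Q_n=U_{j_n}$ and $\mathcal G_n=\F_{s_{j_n}}$. Then $U_j=\E[Q_{n+1}|\F_{s_j}]$ for $j_n<j\le j_{n+1}$. The index $j_n+1$ is ordinary, so
\[
Y(r)=\eps_{j_n+1}(H_n+\E[Q_{n+1}|\F_r]);\quad r\in I_{j_n+1}^2.
\]
By \eqref{read}, the value of $\hat d_n$ along the solution is the number
\begin{equation}\label{dhat}
\hat d_n=\frac1{h_{j_n+1}}\int_{I^2_{j_n+1}}d_n\big(\E[Q_{n+1}|\F_r]\big)dr,
\end{equation}
which does not depend on $t$. Thus $\theta_n$ is a number in $[0,1]$, and $\kappa_n$ is a random variable measurable for both $\F_{t_*}$ and $\A_n$. Lemma \ref{cell} at $j=j_n$ now gives
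\begin{equation}\label{rec}
Q_n=(1-\kappa_n)\E[Q_{n+1}|\mathcal G_n]+\kappa_n\beta_n;\quad n\ge1.
\end{equation}

\emph{Step 4: The case $\limsup\theta_n<1$.} For large $n$ we have $\theta_n<1$, hence $\hat d_n<2\cdot4^{-n}$. So $\hat d_n\to0$.

Choose a dyadic rational $a$ with $\limsup\theta_n<a<1$ and put $A=\{\zeta\ge a\}$. For large $n$ we have $A\in\A_n$ and $\kappa_n=0$ on $A$. By \eqref{rec}, $\one_AQ_n$ is from some index on a bounded $(\mathcal G_n)$-martingale. Let $Q$ be its limit. Then
\[
\one_A\E[Q_{n+1}|\F_r]=\E[Q|\F_r]\longrightarrow Q\quad\text{in }L^2(\PP),
\]
uniformly over $r\in I^2_{j_n+1}$. Since $A\in\A_n$, we have $d_n(U)\ge d_n(\one_AU)-\PP(A^c)$ for every $U$. Now \eqref{dn} and \eqref{dhat} give $\liminf\hat d_n\ge\PP(A)>0$, a contradiction.

\medskip\emph{Step 5: The case $\limsup\theta_n=1$.} We have $\kappa_n=1$ when $\zeta\le\theta_n-4^{-n}$. Almost surely this happens for infinitely many $n$. Iterating \eqref{rec} gives, for $n'>n$,
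\[
Q_n=\sum_{i=n}^{n'-1}\kappa_i\beta_i\prod_{l=n}^{i-1}(1-\kappa_l)+\E[Q_{n'}|\mathcal G_n]\prod_{l=n}^{n'-1}(1-\kappa_l).
\]
The last term tends to zero a.s.\ as $n'\to\infty$. So every $Q_n$ is $\F_{t_*}$-measurable, and \eqref{dhat}--\eqref{rec} become
\[
\hat d_n=d_n(Q_{n+1}),\qquad Q_n=(1-\kappa_n)Q_{n+1}+\kappa_n\beta_n.
\]

We claim that $d_n(Q_n)\le3\cdot4^{-n}$ for all $n$. If $\theta_n=1$, then $Q_n=\beta_n$ and $d_n(Q_n)=0$. If $\theta_n<1$, then $d_n(Q_{n+1})<2\cdot4^{-n}$. The integrand $1-4\operatorname{Var}(Q_n|\A_n)$ agrees with that of $Q_{n+1}$ on $\{\kappa_n=0\}$ and vanishes on $\{\kappa_n=1\}$. The remaining event corresponds to at most one value of $\lfloor4^n\zeta\rfloor$, so it has probability at most $4^{-n}$. This proves the claim. Consequently
\[
\hat d_n=d_n(Q_{n+1})\le d_{n+1}(Q_{n+1})\le3\cdot4^{-n-1}<4^{-n}.
\]
Hence $\theta_n=0$ for all $n$, which is again a contradiction. \fproof

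\subsection{The exact thresholds}

Say that a norm on forecasts \emph{guarantees existence} (respectively \emph{uniqueness}) if \eqref{main} has at least (respectively at most) one solution whenever (A1)--(A3) hold with this norm in place of $|g|_\infty+N(g')$. The norm may take the value $+\infty$.

\begin{corollary}\
\begin{description}
\item[(i)] For a translation invariant gauge $N$, the norm $|g|_\infty+N(g')$ guarantees uniqueness if and only if \eqref{O} holds.
\item[(ii)] For a modulus $\rho$, the norm $|g|_\infty+[g]_\rho$ guarantees both existence and uniqueness if $\rho$ is not Dini, and neither if $\rho$ is Dini.
\item[(iii)] For $0<\alpha\le1\le p<\infty$, the $W^{\alpha,p}$ norm guarantees both if $\alpha p\le1$, and neither if $\alpha p>1$. No H\"older norm guarantees either.
\end{description}
\end{corollary}

\dproof The positive statements follow from Theorem \ref{pos} and Example \ref{ex}. The negative statement in (i) is Theorem \ref{nec}. Those in (ii) and (iii) follow from Theorem \ref{non} and Example \ref{aff}, with $\rho=\rho_*$ for (iii). \fproof

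We do not know whether \eqref{O} is necessary for existence for every translation invariant gauge.

\begin{remark}\rm
In the argument $\bar z$, the exponent $2$ in (A2) cannot be replaced by any $p>2$. Let $\Delta_j=B(s_j)-B(t_j)$ and $f=\sum_j\operatorname{sgn}(\Delta_j)\one_{I_j^3}$. Take $R=0$, $S=-T$ and $F(t,\bar z)=f(t)(1\wedge|\bar z|_p)$. Then $(0,0,0)$ is a solution.

Since $|f|\le1$, we have $K^f=0$, and $Z=Z^f$ satisfies $\int_0^TZdB=\sum_jh_j\operatorname{sgn}\Delta_j$. For $t\in I_{j-1}^3$, the It\^o isometry gives $\E[\int_{I_j^0}Zds|\F_t]=h_j\E|\Delta_j|$. By H\"older's inequality,
\[
|\E[Z^t|\F_t]|_p\ge\sqrt{2/\pi}\,j^{-2}2^{j(1/2-1/p)}\ge1
\]
if $j_0$ is large. So $\Gamma f=f$, and we have a second solution.
\end{remark}

\section{Application to singular control and optimal stopping}

Let $a(t,s)$ be a deterministic kernel that vanishes unless $0\le t\le s\le(t+\delta)\wedge T$, with $\sup_t|a(t,t+\cdot)|_2<\infty$. Let $c$ be bounded and deterministic. For an adapted, nondecreasing, right-continuous control $\xi$ with $\xi(0^-)=0$ and $\xi(T)\in L^2(\PP)$, consider
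\[
X(s)=x+\int_0^sa(t,s)X(t)dt+B(s)-\xi(s),\qquad J(\xi)=\E\int_0^Tc(t)X(t)dt.
\]
Let $\psi\in L^2(0,T)$ solve the Volterra equation $\psi(t)=c(t)+\int_t^Ta(t,s)\psi(s)ds$, and put $P(t)=\int_t^T\psi(s)ds$. By Fubini's theorem, $\int_0^TcX\,dt=\int_0^T\psi\,(x+B-\xi)dt$. Hence
\[
J(\xi)=J(0)-\E\int_{[0,T]}P(t)d\xi(t).
\]
Thus $P$ is the adjoint process. It solves the equation without barrier with $R=0$ and
\begin{equation}\label{adj}
F(t,\bar y)=c(t)-\int_0^\delta a(t,t+r)\bar y'(r)dr.
\end{equation}
If $P\ge0$, then $\hat\xi=0$ maximizes $J$, and $(P,0,0)$ solves \eqref{main} with $R=S=0$. This is the analogue, for the present model, of the connection in \cite[Section 6]{ABOP}. The question is whether the reflected equation identifies $P$.

\begin{theorem}
Consider \eqref{main} with the driver \eqref{adj} and $R=S=0$.
\begin{description}
\item[(i)] If $a$ is bounded, there is exactly one solution. If also $P\ge0$, it is $(P,0,0)$.
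\item[(ii)] There are $c$ and $a$, with $\sup_t|a(t,t+\cdot)|_q<\infty$ for every $q<\infty$, such that $P\ge0$ and there are uncountably many solutions. Moreover, at some time $t$, immediate stopping in \eqref{snell} is the only optimal rule for one solution and is not optimal for $(P,0,0)$.
\end{description}
\end{theorem}

\dproof Part (i) is Theorem \ref{pos}(ii) with $N=|\cdot|_1$. For (ii), take
\[
c=-\sum_j2^{-j}\one_{I_j^0},\qquad a(t,s)=-\sum_j\frac4{h_j}\one_{I_j^3}(t)\one_{I_{j+1}^0}(s).
\]
Then \eqref{adj} is the driver \eqref{affF}, and $|a(t,t+\cdot)|_q\le\sup_j4j^22^{-j/q}$. The process $f$ of Example \ref{aff} with $U=1$ solves the equation for $\psi$. Hence $P\ge0$, and $P>0$ on each $(t_j,t_{j+1})$.

Let $t\in(t_j,s_j)$. Since $P(t)>0$, stopping at $t$ is not optimal for $(P,0,0)$. For the solution with $U=0$, the running reward is $c\le0$, and it is strictly negative on $[t,s_j)$. So $\tau=t$ is the only optimal stopping time for that solution. \fproof

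\end{document}
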